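# The Mean Error of Separable Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The integer-breakpoint approximation of a separable convex program comes with an error bound that adds the worst interpolation errors of the individual variables. We determine how much of this bound is incurred on average. For a strictly convex separable quadratic objective and constraints $Ax=b$ with $A$ integer, the error averaged over the position of the continuous optimum is given by an exact formula in the minors of $[A,b]$. If the constraints fix no variable, it lies between one third and two thirds of the bound, and both constants are best possible. The formula also describes smooth objectives under mesh refinement, provided the constraints have an integer solution and the optimum is interior, nondegenerate and generic.

For totally unimodular $A$ the formula gives the second moment of every zonotopal lattice, extending a result known for network flows. Exact evaluation, which takes polynomial time for networks, is shown to be #P-hard for totally unimodular matrices. In particular, computing the second moment of a lattice is #P-hard.

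## 1. Introduction

In [9] Meyer gives two-segment algorithms for problems of the form

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x\in C,\ \ \ell\le x\le u, \tag{1.1}$$

where $C$ and the $f_i$ are convex. The algorithms end with a minimizer $x^*$ of the function $f^Z$ obtained by interpolating each $f_i$ at the integers. If $x^{**}$ solves (1.1), and $e_i^Z$ is the largest interpolation error of $f_i$ on the final range of $x_i$, then

$$0\le f^Z(x^*)-f(x^{**})\le\sum_{i=1}^n e_i^Z. \tag{1.2}$$

Like the estimates of Geoffrion [5] and Thakur [13] and the proximity theorems of Hochbaum and Shanthikumar [6], this is a worst-case statement. For a quadratic objective its right side does not even depend on the constraints. This paper asks for the *mean* of the middle term of (1.2), and for the way in which the constraints determine it. We answer the question for $C=\{x\mid Ax=b\}$ with $A$ integer.

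When $f$ is quadratic, $A$ is totally unimodular and $b$ is integer, the mean error is half the second moment of the Voronoi cell of the lattice $\ker A\cap\mathbb Z^n$. Second moments are known for the root lattices and several of their duals [2], and for all three-dimensional lattices [1]. General methods compute them by decomposing the Voronoi cell [4,11].

The closest earlier result is that of de Jong and Shokrieh [3], who obtained a polynomial-time formula for the lattice of integer flows of a network by means of potential theory on graphs. Combined with an identity of Richman, Shokrieh and Wu [12], it gives the network case of Theorem 3.1 below. The formula proved here holds for every integer matrix and every real right-hand side. De Jong and Shokrieh also record the expectation that second moments of general lattices are hard to compute, pointing to the #P-hardness of counting the vertices of a Voronoi cell [4]. Theorem 5.1 confirms this expectation.

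Section 2 computes the relevant Fourier coefficients of the error. Section 3 treats totally unimodular constraints, and Section 4 treats general integer matrices and smooth objectives. Section 5 contains the hardness theorem and two examples, and Section 6 summarizes the results. A counting lemma is proved in the Appendix.

## 2. Approximations and Mean Error

Throughout, $A$ is an integer $m\times n$ matrix of rank $m$, with $1\le m<n$. We put $W=\ker A$ and $L=W\cap\mathbb Z^n$. Except in Theorem 4.2, the bounds $\ell,u$ are omitted and

$$f_i(x_i)=\tfrac12q_ix_i^2+c_ix_i,\qquad q_i>0.$$

The right side of (1.2) is then $\bar e=\frac18\sum_i q_i$. Write $Q=\operatorname{diag}(q_i)$ and $\|x\|^2=x^TQx$. The ordinary Euclidean norm is $|x|$, and the fractional part of $t$ is $\{t\}$.

Let $a=x^{**}$. On $C$ we have $f(x)-f(a)=\frac12\|x-a\|^2$, and everywhere

$$f^Z(x)-f(x)=\psi(x)\equiv\tfrac12\sum_iq_i\{x_i\}(1-\{x_i\}).$$

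The middle term of (1.2) is therefore

$$E(a)=\min_{w\in W}\ \Big(\tfrac12\|w\|^2+\psi(a+w)\Big). \tag{2.1}$$

This function is defined on all of $\mathbb R^n$. Like $\psi$, it is Lipschitz and $\mathbb Z^n$-periodic. As the linear costs $c_i$ vary, $a$ ranges over $C$, and only its position modulo $L$ matters. We define the **mean error** by

$$\bar E(b)=\int_{W/L}E(a+w)\,dw\qquad(Aa=b),$$

where $dw$ is the uniform probability measure on the torus $W/L$.

Some notation for minors is needed. For an index set $J$, let $A_J$ be the corresponding column submatrix and let $r_J=\prod_{i\in J}q_i^{-1}$. Put

$$\kappa=\det(AQ^{-1}A^T),\qquad p_B=r_B\det(A_B)^2/\kappa\quad(|B|=m),$$

and $p_B=0$ when $|B|\ne m$. By the Cauchy–Binet formula, $\sum_Bp_B=1$. Put also

$$R=Q^{-1}A^T(AQ^{-1}A^T)^{-1}A,\qquad P=I-R,\qquad \rho_i=R_{ii}.$$

Thus $P$ is the projection onto $W$ that is orthogonal for $\|\cdot\|$.

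Let $\mathcal J$ be the family of index sets of $m-1$ linearly independent columns. For $J\in\mathcal J$ define

$$\gamma_J=\gcd_{1\le i\le n}\det[A_J,A_i],\qquad g^J_i=\frac{\det[A_J,A_i]}{\gamma_J},\qquad \omega_J=\frac{r_J\gamma_J^2}{\kappa}.$$

The vectors in the row space of $A$ that vanish on $J$ form a line, whose integer points are the integer multiples of $g^J$. For $j\notin J$ the definitions give

$$q_j\,p_{J\cup\{j\}}=\omega_J\,(g^J_j)^2. \tag{2.2}$$

The first Lemma parametrizes the optimality conditions for (2.1). The resulting decomposition is a weighted form of McDonough's tiling [8] by parallelepipeds whose volumes are squared minors. We include a direct proof. Let $D_B$ be the diagonal matrix with ones in the positions $B$ and zeros elsewhere, let $\Omega=[-\frac12,\frac12]^n$, and let

$$\Phi_B(\delta)=D_B(\delta+\tfrac12\mathbf 1)-P\delta\qquad(\delta\in\Omega).$$

**Lemma 2.1:** For every bounded measurable $\mathbb Z^n$-periodic function $F$,

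$$\int_{[0,1]^n}F(a)\,da=\sum_{B:\,p_B>0}p_B\int_\Omega F(\Phi_B(\delta))\,d\delta. \tag{2.3}$$

Moreover $\rho_i=\sum_{B\ni i}p_B$, and

$$E(\Phi_B(\delta))=\tfrac12\delta^TQP\delta+\tfrac12\sum_{i\in B}q_i\big(\tfrac14-\delta_i^2\big). \tag{2.4}$$

**Proof:** The interpolant of $\frac12q_i(x_i-a_i)^2$ has slope $q_i(z+\frac12-a_i)$ on $[z,z+1]$, $z\in\mathbb Z$. Its subgradients at $x_i$ are thus the numbers $q_i(y_i-a_i)$ for which $|x_i-y_i|\le\frac12$ and either $x_i\in\mathbb Z$ or $y_i\in\mathbb Z+\frac12$. With $\delta=x-y$, these conditions say that $\delta\in\Omega$ and that

$$x\equiv D_B(\delta+\tfrac12\mathbf 1)\pmod{\mathbb Z^n}$$

for some index set $B$.

Feasibility and optimality require $x-a\in W$ and $P(y-a)=0$. Together these are equivalent to $x-a=P\delta$. Hence $x$ is optimal for $a$ exactly when $x=a+P\delta$ and $a\equiv\Phi_B(\delta)$ for some $B$ and some $\delta\in\Omega$. This proves (2.4). Since an optimum always exists, the sets $\Phi_B(\Omega)$ cover $\mathbb R^n/\mathbb Z^n$.

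For $T=\operatorname{diag}(t_i)$, the identity $\det(I+XY)=\det(I+YX)$ and the Cauchy–Binet formula give

$$\det(P+TR)=\det(I+(T-I)R)=\frac{\det(ATQ^{-1}A^T)}{\kappa}=\sum_Bp_B\prod_{i\in B}t_i.$$

Differentiation at $T=I$ yields the formula for $\rho_i$. Comparing coefficients shows that the matrix having the rows of $R$ in the positions $B$, and the rows of $P$ elsewhere, has determinant $p_B$. Therefore $|\det(D_B-P)|=p_B$.

The sets $\Phi_B(\Omega)$ thus have volumes $p_B$, which add up to one. Since they cover the torus, they cover almost every point exactly once. A change of variables gives (2.3). ∎

Summing (2.2) over $J$ and $j$ now gives

$$\sum_iq_i\rho_i=\sum_{J\in\mathcal J}\omega_J|g^J|^2. \tag{2.5}$$

Averaging over $W/L$ retains only those frequencies of $E$ that lie in the row space of $A$. The main point is that, among the nonzero ones, only the vectors of minimal support occur. Write

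$$\hat E(k)=\int_{[0,1]^n}E(a)\exp(-2\pi\mathrm i\,k\cdot a)\,da.$$

**Lemma 2.2:** We have $\hat E(0)=\frac1{24}\sum_iq_i(1+\rho_i)$. If $k\ne0$ is an integer vector in the row space of $A$, then

$$\hat E(k)=-\sum\frac{\omega_J}{4\pi^2t^2},$$

where the sum is over the pairs $J\in\mathcal J$, $t\in\mathbb Z$ with $k=tg^J$.

**Proof:** On $\Omega$, the mean of $\delta_i^2$ is $1/12$ and the mean of $\delta_i\delta_j$ is zero for $i\ne j$. By (2.3) and (2.4),

$$\hat E(0)=\tfrac1{24}\sum_iq_i(1-\rho_i)+\tfrac1{12}\sum_iq_i\rho_i,$$

as required.

Next let $p_B>0$ and let $\delta$ be interior to $\Omega$. Since $QP$ is symmetric, the differential of (2.4) is $-\delta^TQ(D_B-P)\,d\delta$. Hence

$$\nabla E(\Phi_B(\delta))=-Q\delta.$$

Choose $j$ with $k_j\ne0$, and put $v=\delta+\frac12\mathbf 1$. Since $k\cdot P\delta=0$, we have $k\cdot\Phi_B(\delta)=\sum_{l\in B}k_lv_l$. Integration by parts, which is valid because $E$ is Lipschitz and periodic, and (2.3) give

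$$2\pi\mathrm i\,k_j\hat E(k)=-q_j\sum_Bp_B\int_{[0,1]^n}\big(v_j-\tfrac12\big)\prod_{l\in B}\exp(-2\pi\mathrm i\,k_lv_l)\,dv.$$

The integral is zero unless $j\in B$ and $k$ vanishes on $J=B\setminus\{j\}$. In that case it equals $-1/(2\pi\mathrm i\,k_j)$.

The bases that contribute are therefore exactly the sets $J\cup\{j\}$ with $J\in\mathcal J$ and $k=tg^J$ for some integer $t$. By (2.2), each contributes to $\hat E(k)$ the amount

$$-\frac{q_j\,p_{J\cup\{j\}}}{4\pi^2k_j^2}=-\frac{\omega_J}{4\pi^2t^2}.\qquad∎$$

Recall the periodic Bernoulli function

$$\beta(s)=\tfrac16-\{s\}(1-\{s\})=\sum_{t\in\mathbb Z\setminus\{0\}}\frac{\exp(2\pi\mathrm i\,ts)}{2\pi^2t^2}.$$

**Corollary 2.3:** For every $a\in\mathbb R^n$,

$$\bar E(Aa)=\frac1{24}\sum_iq_i(1+\rho_i)-\frac12\sum_{J\in\mathcal J}\omega_J\,\beta(g^J\cdot a).$$

**Proof:** Both sides are continuous periodic functions of $a$. The Fourier coefficient of the left side at $k$ is $\hat E(k)$ if $k$ lies in the row space, and zero otherwise. By Lemma 2.2 the right side has the same coefficients. ∎

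## 3. The Totally Unimodular Case

In this section $A$ is totally unimodular and $b$ is integer. Then $\kappa=\sum_Br_B$, summed over the column bases of $A$. We also put $\kappa'=\sum_{J\in\mathcal J}r_J$. The **second moment** of $L$ is

$$\mathcal I(L)=\int_{W/L}\min_{z\in L}\|w-z\|^2\,dw,$$

which is the mean of $\|w\|^2$ over the Voronoi cell. Up to isometry, the lattices $(L,\|\cdot\|)$ that arise here are the zonotopal lattices, those whose Voronoi cells are zonotopes (see [14]).

**Theorem 3.1:** If $A$ is totally unimodular and $b$ is integer, then

$$2\bar E(b)=\mathcal I(L)=\frac1{12}\sum_{i=1}^nq_i(1+\rho_i)-\frac{\kappa'}{6\kappa}. \tag{3.1}$$

**Proof:** The function $f^Z$ is affine on each unit cube with integer corners, and the intersection of such a cube with $C$ has integer vertices. Thus $f^Z$ has an integer minimizer on $C$. Since $f^Z=f$ at integer points, $2E(a)$ is the squared distance from $a$ to $C\cap\mathbb Z^n$, which is a translate of $L$. This gives the first equality.

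For the second, apply Corollary 2.3 at an integer point $a\in C$. Every $\gamma_J$ equals $1$, and every $\beta(g^J\cdot a)$ equals $1/6$. ∎

One family of such matrices will be used repeatedly. Let $G$ be a connected loopless multigraph with $n$ edges and at least one cycle. Orient its edges, and let the $m$ rows of $A$ be the signed fundamental cycles of a spanning tree. This matrix is totally unimodular, and $Ax=0$ says that $x$ is a vector of potential differences.

A set of columns is independent exactly when the deletion of the corresponding edges leaves $G$ connected. Let $T(G)$ be the number of spanning trees. Let $U(G)$ be the number of connected spanning subgraphs with as many edges as vertices, that is, with exactly one cycle. For $q_i=1$ we have $\sum_i\rho_i=m$, and (3.1) becomes

$$\mathcal I(L)=\frac{n+m}{12}-\frac{U(G)}{6\,T(G)}. \tag{3.2}$$

We can now compare the mean error with the bound. Let $s_J$ be the number of columns that complete $J$ to a basis. Equivalently, for a basis $B=J\cup\{j\}$, it is the number of nonzero entries in the row of $x_j$ in the simplex tableau $A_B^{-1}A$.

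**Corollary 3.2:** Under the hypotheses of Theorem 3.1,

$$\bar E(b)=\frac{\bar e}3+\frac1{24\kappa}\sum_{J\in\mathcal J}r_J(s_J-2).$$

If no variable is constant on $C$, then $\frac13\bar e\le\bar E(b)<\frac23\bar e$. Neither constant can be improved.

**Proof:** Here $|g^J|^2=s_J$, so the formula follows from (2.5) and (3.1). If $s_J=1$, the row space contains a unit vector and some variable is constant on $C$. This gives the lower bound, which is attained for the single constraint $x_1+x_2=0$. The upper bound follows from (3.1), since $\rho_i\le1$ and $\kappa'>0$.

For its sharpness, apply (3.2) to the complete graph $G$ on $\nu$ vertices. Here $n=\binom\nu2$, $m=n-\nu+1$ and $T(G)=\nu^{\nu-2}$. There are $\binom\nu k(k-1)!/2$ cycles of length $k$. By Cayley's formula for rooted forests, each lies in $k\nu^{\nu-k-1}$ of the subgraphs counted by $U(G)$. Hence

$$\frac{U(G)}{T(G)}=\frac\nu2\sum_{k=3}^\nu\frac{\nu!}{(\nu-k)!\,\nu^k}\le\frac\nu2\sum_{k\ge3}\exp\Big(-\frac{k(k-1)}{2\nu}\Big)=O(\nu^{3/2}).$$

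It follows that $\bar E(0)/\bar e=4\,\mathcal I(L)/n\to2/3$. ∎

For network flow constraints, Theorem B of [3] states that $\mathcal I(L)=\bar e-\tau/2$, where the invariant $\tau$ is the integral of a square. The mean error for networks is therefore at most $\bar e/2$. The Corollary shows that this property does not extend to all totally unimodular systems.

## 4. The General Case

We now allow any integer matrix $A$ of full row rank and any real $b$. The solution of the approximating problem need no longer be integer, and the mean error depends on arithmetic properties of $b$.

**Theorem 4.1:** Let $t_J=\det[A_J,b]/\gamma_J$. For the quadratic objective of Section 2,

$$\bar E(b)=\frac{\bar e}3+\frac1{24}\sum_{J\in\mathcal J}\omega_J\Big(|g^J|^2-2+12\{t_J\}(1-\{t_J\})\Big). \tag{4.1}$$

In particular $\bar E(b)\ge\bar E(0)$, with equality exactly when all the $t_J$ are integers. If no variable is constant on $C$, then $\frac13\bar e\le\bar E(b)\le\frac23\bar e$.

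**Proof:** If $Aa=b$, then $g^J\cdot a=t_J$. Thus (4.1) follows from Corollary 2.3 and (2.5), and the comparison with $\bar E(0)$ is immediate.

If no variable is constant, then $|g^J|^2\ge2$ for all $J$, which gives the lower bound. In that case each coordinate also defines a surjective homomorphism $W/L\to\mathbb R/\mathbb Z$, so it is uniformly distributed modulo one. Since $E\le\psi$, we obtain $\bar E(b)\le\frac1{12}\sum_iq_i=\frac23\bar e$. ∎

In [9] accuracy is increased by rescaling the variables. The next result shows that this operation itself performs the averaging, so that the formula applies to a single problem whose objective need not be quadratic.

**Theorem 4.2:** Consider (1.1) with convex $f_i$, integer $\ell,u$, and $C=\{x\mid Ax=b\}$ containing an integer point. Let $x^{**}$ be an optimal solution, and assume that

1. $\ell_i<x_i^{**}<u_i$ for all $i$;
2. each $f_i$ is twice continuously differentiable near $x_i^{**}$, and $q_i\equiv f_i''(x_i^{**})>0$;
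3. $k\cdot x^{**}\notin\mathbb Z$ for every integer vector $k$ outside the row space of $A$.

Let $v_M$ be the optimal value of the approximation with breakpoints at the multiples of $1/M$. Then

$$\lim_{N\to\infty}\frac1N\sum_{M=1}^NM^2\big(v_M-f(x^{**})\big)=\bar E(0),$$

where $\bar E(0)$ is given by (4.1) for these $q_i$. The bound in (1.2) for this mesh is $(\bar e+o(1))/M^2$.

(Condition 3 excludes only a subset of $C$ of relative measure zero.)

**Proof:** Substitute $x=x^{**}+y/M$ and put

$$h_i^M(y_i)=M^2\big[f_i(x_i^{**}+y_i/M)-f_i(x_i^{**})-f_i'(x_i^{**})\,y_i/M\big].$$

These functions are convex and nonnegative, and they converge to $\frac12q_iy_i^2$ uniformly on bounded sets. By condition 1, $\nabla f(x^{**})\cdot y=0$ for $y\in W$. Hence $M^2(v_M-f(x^{**}))$ is the minimum, over $y\in W$ within the rescaled bounds, of the sum of the interpolants of the $h_i^M$ on the grids $\mathbb Z-Mx_i^{**}$. With $\frac12q_iy_i^2$ in place of $h_i^M$, and without bounds, the minimum is $E(Mx^{**})$.

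In both problems the objective at $y=0$ is bounded as $M\to\infty$, and each interpolant lies above the function it interpolates. By convexity and $q_i>0$, the minimizers of both problems lie in a fixed bounded set for large $M$. On that set the bounds are eventually inactive and the two objectives differ by $o(1)$. Thus

$$M^2\big(v_M-f(x^{**})\big)=E(Mx^{**})+o(1).$$

The final ranges consist of at most two segments around a minimizer, so they shrink to $x^{**}$. This gives $e_i^Z=(q_i+o(1))/(8M^2)$.

It remains to average $E(Mx^{**})$. If $k\in\mathbb Z^n$ is in the row space, then $k\cdot x^{**}$ is an integer, because $C$ contains an integer point. For all other integer $k$, condition 3 implies that the averages of $\exp(2\pi\mathrm i\,Mk\cdot x^{**})$ tend to zero. So for every trigonometric polynomial, the averages along $Mx^{**}$ converge to its integral over $W/L$. As in Weyl's equidistribution theorem, uniform approximation extends this to the continuous function $E$. ∎

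## 5. Computational Aspects

The quantities $\rho_i$ and $\kappa$ in (3.1) are obtained by linear algebra. For network flow constraints, $\kappa'$ is a weighted count of spanning forests with two components and can also be found in polynomial time [12], in agreement with [3]. For potential differences the situation changes.

For a multigraph with edge weights $w$, let $T_w(G)$ and $U_w(G)$ be the counts of Section 3 with each subgraph weighted by the product of its edge weights.

**Theorem 5.1:** Computing $\bar E(0)$ exactly is #P-hard under polynomial-time Turing reductions, even when $A$ is totally unimodular and every $q_i=1$. Computing the second moment of a lattice from an integer basis is also #P-hard, even for the lattice of integer potential differences of a multigraph.

**Proof:** The matrix $A$ of (3.2) can be constructed from $G$ in polynomial time. So can a basis of $L$, namely all rows but one of the oriented incidence matrix. Since $T(G)$ is a determinant, (3.2) shows that an oracle for either problem gives $U(G)$ for connected multigraphs.

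For positive integer weights, let $G^w$ be obtained by replacing each edge $e$ by $w_e$ parallel edges. A subgraph counted by $U(G^w)$ either uses at most one copy of each edge or is a spanning tree with one edge doubled. Therefore

$$U(G^w)=U_w(G)+\sum_e\binom{w_e}2T_w(G/e).$$

The last sum is computable by the matrix-tree theorem. The oracle thus gives $U_w(G)$ for polynomially bounded positive integer weights.

Now let $H$ be a connected simple graph with $\nu\ge3$ vertices, $\mu$ edges and $h$ Hamiltonian cycles. The Appendix constructs a connected multigraph $G$ with $4\mu$ edges of weight $4$ and $6\mu$ edges of weight $-1$ such that

$$U_w(G)=3(-2)^{\nu-1}16^\mu\,h. \tag{5.1}$$

If the weight $-1$ is replaced by a variable $t$, then $U_w(G)$ is a polynomial in $t$ of degree at most $6\mu$. Its values at $t=1,\dots,6\mu+1$ determine its value at $-1$, and hence $h$. Counting the Hamiltonian cycles of an undirected graph is #P-hard [7]. ∎

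The following examples provide checks on the formulas.

**Example A:** Take $x_1+2x_2=0$ and $q=(1,1)$, so that $A$ is not totally unimodular. Here $\kappa=5$, $\mathcal J=\{\emptyset\}$ and $g^\emptyset=(1,2)$. Formula (4.1) gives

$$\bar E(0)=\tfrac1{12}+\tfrac1{40}=\tfrac{13}{120},$$

while $\bar e=1/4$. Directly, for $a=s(2,-1)$ and $0\le s\le\frac12$,

$$E(a)=\min\Big\{\tfrac52s^2,\ \tfrac52\big(s-\tfrac12\big)^2+\tfrac18\Big\}.$$

The branches meet at $s=3/10$, and integration again gives the mean $13/120$.

**Example B:** For potential differences on the complete graph with four vertices, $n=6$, $m=3$, $T=16$ and $U=15$. By (3.2), $\mathcal I(L)=19/32$. The lattice is body-centered cubic with cell volume $4$, so its normalized second moment is

$$\frac{\mathcal I(L)}{3\cdot4^{2/3}}=\frac{19}{192\sqrt[3]2}.$$

This is the classical value [1,2].

## 6. Conclusions

For separable quadratic objectives and equality constraints with an integer matrix, the mean error of the integer-breakpoint approximation has been determined exactly. When no variable is fixed, the bound (1.2) exceeds it by a factor between $3/2$ and $3$. In the totally unimodular case with integer right-hand side, the factor is governed by the density of the rows of the simplex tableaus. Its exact value is easy to compute for network flows and #P-hard to compute for potential differences. For other smooth objectives the result is asymptotic and requires the hypotheses of Theorem 4.2. Active inequality constraints and curved feasible sets have not been treated.

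## Appendix. Counting Spanning Subgraphs with One Cycle

Let $H$ be as in the proof of Theorem 5.1. For each vertex $v$ of $H$, create two *terminals* $v',v''$. For each edge $e=uv$, create a *gadget* consisting of

- a new vertex joined to $u',u'',v',v''$ by four *legs* of weight $4$, and
- six edges of weight $-1$ joining these four terminals in pairs.

Let $G$ be the edge-disjoint union of the gadgets. It has $2\nu+\mu$ vertices.

The weights are chosen so that the two parts of a gadget cancel under the classical star–mesh transformation. What remains is invisible to spanning trees but not to subgraphs with one cycle. The construction was suggested by the similar behavior of the circuit partition polynomial of a 4-regular graph, which vanishes at $-2$ while its derivative there need not (see Panzer and Yeats [10]).

**Lemma:** The weighted multigraph $G$ satisfies (5.1).

**Proof:** We write a partition of a set of terminals by listing its nonsingleton blocks, and we write $\epsilon$ for the partition into singletons. The *rank* of a partition is the number of elements minus the number of blocks. A family of partitions is *connected* if their join has one block, and *acyclic* if the rank of the join is the sum of the ranks. On four terminals $1,2,3,4$ define the formal sum of rank-two partitions

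$$K=[12|34]+[13|24]+[14|23]-[123]-[124]-[134]-[234].$$

*Step 1: The forests of one gadget.* Consider the forests in a gadget that contain at least one leg. Record each by its weight and the partition it induces on the terminals. Nonempty sets of legs alone give

$$16\Big(\epsilon+\sum[ij]+4\sum[ijk]+16[1234]\Big).$$

Forests of edges of weight $-1$ give

$$\epsilon-\sum[ij]+\sum[ij|kl]+3\sum[ijk]-16[1234].$$

The union of one set of each kind is a forest exactly when the two partitions form an acyclic pair. After division by $16$, the resulting coefficients are as follows.

| Partition | Coefficient |
|---|---|
| $\epsilon$ | $1$ |
| one pair | $1-1=0$ |
| two pairs | $1-2=-1$ |
| one triple | $4-6+3=1$ |
| all four terminals | $16-48+48-16=0$ |

The total is therefore $16(\epsilon-K)$.

*Step 2: Cancellation.* For a partition $\sigma$ of $\{1,2,3,4\}$, let $\langle K,\sigma\rangle$ be the signed number of terms of $K$ that form a connected pair with $\sigma$. Inspection gives the following values.

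| Block sizes of $\sigma$ | $\langle K,\sigma\rangle$ |
|---|---|
| $1,1,1,1$ | $0$ |
| $2,1,1$ | $2-2=0$ |
| $3,1$ | $3-3=0$ |
| $2,2$ | $2-4=-2$ |

A subgraph counted by $U_w(G)$ consists of edge sets $F_e$, one in each gadget. Each $F_e$ contains a leg, and the induced partitions $\sigma_e$ are connected on the $2\nu$ terminals. We have $\sum_e(|F_e|-1)=2\nu$, and $|F_e|-1$ is the rank of $\sigma_e$ plus the number of independent cycles in $F_e$. Connectedness requires total rank at least $2\nu-1$. So either every $F_e$ is a forest and the total rank is $2\nu$, or exactly one $F_e$ has a cycle and the total rank is $2\nu-1$.

The second case contributes zero. To see this, fix the set $F_e$ that has the cycle, and expand every other gadget as $16(\epsilon-K)$. Since $2\nu-1>3$, each term of the required rank contains a copy of $K$. Fix the partitions in all gadgets except that one. Their total rank is $2\nu-3$, so their join has at least three blocks. If some block misses the four terminals of the chosen copy, connectedness is impossible. Otherwise the join induces a partition $\sigma$ with at least three blocks on those terminals, and $\langle K,\sigma\rangle=0$.

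In the first case exactly $\nu$ gadgets contribute $-K$. Hence

$$U_w(G)=16^\mu(-1)^\nu\sum_{S}Z(S), \tag{A.1}$$

where $S$ runs over the sets of $\nu$ edges of $H$, and $Z(S)$ is the signed number of connected families obtained by choosing a term of $K$ on each edge of $S$.

*Step 3: Only Hamiltonian cycles remain.* Clearly $Z(S)=0$ unless $S$ is connected and spans $H$. Suppose that a vertex has degree one in $S$, and label its terminals $3,4$ in its only gadget. The terms $[12|34]$, $[123]$ and $[124]$ leave an isolated block. The other four terms attach both $3$ and $4$ without joining $1$ to $2$. They have the same effect on connectedness, and their signs cancel.

Thus $Z(S)\ne0$ requires every degree to be at least two. Since $|S|=\nu$, the set $S$ must be a Hamiltonian cycle.

*Step 4: The value of a Hamiltonian cycle.* Place copies of $K$ along a path of $j$ edges. Call a choice of terms *admissible* if it is acyclic and every block of its join meets the four end terminals. We claim that the signed sum of the partitions induced on the end terminals by admissible choices is $2^{j-1}K$.

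A choice is admissible exactly when its first $j-1$ terms are admissible and the partition they induce is admissible together with the last term. By induction it therefore suffices to treat $j=2$. Let the left copy have terminals $1,2,a,b$ and the right copy have terminals $a,b,3,4$.

- Each of the left terms $[1a|2b]$ and $[1b|2a]$ reproduces $K$ on $1,2,3,4$.
- For the left term $[12a]$, the right term $[34a]$ isolates $b$. The other right terms cancel in pairs: $[ab|34]$ with $[34b]$, then $[a3|b4]$ with $[3ab]$, and $[a4|b3]$ with $[4ab]$. The left term $[12b]$ is symmetric.
- For each of the three left terms that join $a$ and $b$, acyclicity allows only $[a3|b4]$, $[a4|b3]$, $[34a]$ and $[34b]$ on the right. These give the same partition, and their signs cancel.

This proves the claim.

Now split a Hamiltonian cycle $S$ into one edge and a path of $\nu-1$ edges. A choice of terms on the path has total rank $2\nu-2$, so its join has at least two blocks. By the table in Step 2, it contributes only if there are exactly two blocks, each containing two end terminals. Such a choice is admissible, and the remaining copy of $K$ supplies the factor $-2$. By the claim, the signed number of such choices is $3\cdot2^{\nu-2}$. Hence $Z(S)=-3\cdot2^{\nu-1}$, and (A.1) gives (5.1). ∎

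## References

1. E. S. Barnes and N. J. A. Sloane, "The Optimal Lattice Quantizer in Three Dimensions", *SIAM J. Algebraic Discrete Methods*, 4 (1983), pp. 30–41.
2. J. H. Conway and N. J. A. Sloane, "Voronoi Regions of Lattices, Second Moments of Polytopes, and Quantization", *IEEE Trans. Inform. Theory*, 28 (1982), pp. 211–226.
3. R. de Jong and F. Shokrieh, "Tropical Moments of Tropical Jacobians", arXiv:1810.02639.
4. M. Dutour Sikirić, A. Schürmann and F. Vallentin, "Complexity and Algorithms for Computing Voronoi Cells of Lattices", *Math. Comp.*, 78 (2009), pp. 1713–1731.
5. A. M. Geoffrion, "Objective Function Approximations in Mathematical Programming", *Math. Programming*, 13 (1977), pp. 23–37.
6. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization", *J. ACM*, 37 (1990), pp. 843–862.
7. M. Liśkiewicz, M. Ogihara and S. Toda, "The Complexity of Counting Self-Avoiding Walks in Subgraphs of Two-Dimensional Grids and Hypercubes", *Theoret. Comput. Sci.*, 304 (2003), pp. 129–156.
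8. A. McDonough, "A Family of Matrix-Tree Multijections", arXiv:2007.09501.
9. R. R. Meyer, "Two-Segment Separable Programming", *Management Science*, 25 (1979), pp. 385–395.
10. E. Panzer and K. Yeats, "Feynman Symmetries of the Martin and $c_2$ Invariants of Regular Graphs", arXiv:2304.05299.
11. D. Pook-Kolb, B. Allen and E. Agrell, "Exact Calculation of Quantizer Constants for Arbitrary Lattices", arXiv:2211.01987.
12. H. Richman, F. Shokrieh and C. Wu, "Counting Two-Forests and Random Cut Size via Potential Theory", arXiv:2308.03859.
13. L. S. Thakur, "Error Analysis for Convex Separable Programs", *SIAM J. Appl. Math.*, 34 (1978), pp. 704–714.
14. F. Vallentin, "A Note on Space Tiling Zonotopes", arXiv:math/0402053.
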